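\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\om{\omega}
\def\FM{FM$\xi$}
\def\qed{\hfill$\Box$}
\begin{document}

\begin{center}
{\LARGE\bf Polynomial Optimality of a Universal}\\[3mm]
{\LARGE\bf Bayesian Agent for Repeated Tasks}\\[6mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hutter conjectured that Bayes-optimal planning with a universal prior
learns every learnable task about as fast as any program. For the
AI$\xi$ model with its full prior this is known to fail. We prove a
polynomial form of the conjecture for repeated tasks, in which the
episodes are independent. The agent is a stochastic version of Hutter's
function minimizer \FM. Its prior covers all computable repeated tasks
with infinitely many actions and costs in $[0,1]$, cost $0$ being
possible. Its horizon in cycle $k$ is about $k^\alpha$ with
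$2/3<\alpha<1$, and nothing is added to make it explore. Let a problem
$P$ consist of a finite class of tasks and of target costs, which some
randomized learner reaches after $n$ trials. In every computable task
$\mu$ of $P$, the expected average cost of \FM\ exceeds the target by at
most $\eps$ after a number of cycles polynomial in $n$, $1/\eps$,
$K(\mu)$, $2^{K(P)}$ and the logarithm of the class size. This holds for
every reference machine. Hence \FM\ learns a computable family of classes
of at most exponential size in polynomially many cycles if and only if
any learner does. We also show that dominance of the prior does not
suffice for this, and that it fails for a horizon proportional to the age
of the agent.
\end{abstract}

\tableofcontents

\section{Introduction}\label{secInt}

\paragraph{Universal optimality:}
The AI$\xi$ model \cite{Hut00} maximizes expected reward under a mixture
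of all computable environments. Hutter expected that no program could
learn significantly faster. In this generality the expectation was wrong.
AI$\xi$ can stop exploring too early \cite{Ors13}, and a suitable
reference machine makes it cling to a poor policy for fear of
irreversible punishment \cite{LH15}. Later universal agents obtain their
guarantees by changing the decision rule. This leaves open whether the
original recipe, a universal prior and expected utility alone, learns at
a useful speed in some broad class of active problems.

A natural candidate is found in \cite{Hut00} itself. Its second universal
model, \FM, minimizes an unknown function, and its prior knows that the
order of the trials is irrelevant. Hutter expected this model to balance
exploration and exploitation optimally. He also singled out independent
episodes as the first case in which to look for performance bounds. We
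join the two suggestions by allowing the function values to be random.
An argument may then be a strategy for one episode, and the value a
record of that episode. This covers noisy optimization, structured
bandits, repeated games against a fixed opponent, and episodic
reinforcement learning.

For this model, with a suitable sublinear horizon, we bound the learning
time in each single task $\mu$ of a finite problem $P$. The bound is a
polynomial in the learning time of the best method designed for $P$, in
the accuracy, and in three measures of size. Only the description of the
\emph{problem} enters exponentially, through $2^{K(P)}$. For the $i$-th
member of a computable family this factor is polynomial in $i$. The
description length $K(\mu)$ of the \emph{task} and the logarithm of the
number of tasks enter polynomially.

\paragraph{Main idea:}
The usual tool for universal priors is dominance,
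$\xi\geq2^{-K(\mu)}\mu$. We use a second property. A computable
modification can be applied to all hypotheses at once, at a cost in
weight which depends only on the modification. Suppose that the plausible
hypotheses agree on which experiment a good learner would make next.
Modify each of them so that this experiment, repeated often enough,
discloses the address of a perfect action. The modified hypotheses keep a
fixed share of the posterior until the experiment has been made, however
small the weight of $\mu$ may be. A Bayes-optimal agent cannot afford to
ignore them for long. So it makes the experiment, and afterwards the
plausible hypotheses agree on the following one. The perfect action need
not exist. In looking for it, the agent collects the data which the good
learner would have used.

\paragraph{Contents:}
{\it Section \ref{secModel}} defines the model.
{\it Section \ref{secInv}} shows that \FM\ repeats any experiment which
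its hypotheses can locate, unless its costs are already small.
{\it Section \ref{secRoute}} turns an arbitrary randomized learner into a
sequence of such experiments.
{\it Section \ref{secMain}} contains the main theorem and its
consequences.
{\it Section \ref{secNec}} shows what goes wrong with other priors and
horizons.
{\it Sections \ref{secOut}} and {\it \ref{secCon}} contain open questions
and conclusions.

\paragraph{History \& References:}
The closest positive result we know is Hutter's self-optimizing theorem
\cite{Hut02}. If some policy is asymptotically optimal in a class, then
so is the Bayes policy for that class. The proof divides by the prior
weight of $\mu$. It therefore loses a factor $2^{K(\mu)}$, and it gives no
effective rate for a universal class. Everitt, Lattimore and Hutter
\cite{ELH14} studied noiseless optimization on average over the universal
distribution. They found a free lunch, but also a linear lower bound
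caused by functions with a hidden needle. Such needles will work in our
favour. Guarantees in more general environments are known for agents with
added exploration \cite{LH14,CCH19,KL26}, optimism \cite{SH15} or
posterior sampling \cite{LLOH16}. Our protocol is that of Foster, Kakade,
Qian and Rakhlin \cite{FKQR21}, whose algorithms are told the class.
Competing with all programs by sharing time among them goes back to Levin
\cite{Lev73}. What is new here is that a Bayes-optimal agent competes
with them without being instructed to.

Several tools are borrowed. A universal prior is compared with a modified
copy of itself in \cite{LHG11,LH15}. We use the test sets of Yatracos
\cite{Yat85} and the testing argument of Schwartz \cite{Sch65}. Rounding
by a random radius and a random order is from \cite{CKR05}, and random
rounding is used to make learners replicable in \cite{ILPS22,Bun23}. The
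reduction to a short list of random seeds is Newman's \cite{New91}.

\section{The \FM\ Model for Repeated Tasks}\label{secModel}

\paragraph{Tasks:}
The actions are the natural numbers, identified with the binary strings,
$0$ being the empty string. The outcomes form a decidable set $X$ with at
least two elements. Each outcome has a computable rational cost
$z(x)\in[0,1]$, and some outcome $x^0$ has cost $0$. We put
\[
  \kappa:=0\ \text{ if $X$ is infinite},\qquad
  \kappa:=2/3\ \text{ if $X$ is finite}.
\]
A \emph{task} $\nu$ assigns a distribution $\nu(\cdot|y)$ of outcomes to
every action $y$. Its mean cost is $\bar z_\nu(y)$. In cycle $k$ the agent
tries an action $y_k$, receives a fresh sample $x_k$ from
$\nu(\cdot|y_k)$, and pays $z_k:=z(x_k)$. A history
$\om=y_1x_1\ldots y_{k-1}x_{k-1}$ has length $k-1$ and likelihood
$\nu(\om):=\prod_i\nu(x_i|y_i)$. A policy $p$ maps histories to actions.

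\paragraph{The universal prior:}
Let $U$ be any prefix machine which simulates every other prefix machine
after reading a fixed prefix, and let $K$ be its Kolmogorov complexity
\cite{LV08}. For a program $q$ in the domain of $U$ we read $U(q)$ as the
code of a Turing machine. If this machine, on input $y$, prints a finitely
supported distribution on $X$ with rational probabilities, we call that
distribution $\nu_q(\cdot|y)$. Otherwise $y$ yields an extra outcome
$\bot$, whose cost is any fixed number in $[0,1]$. A task $\mu$ is
\emph{computable} if $\mu=\nu_q$ for a program $q$ which never yields
$\bot$, and $K(\mu)$ is the least length $l(q)$ of such a program. The
mixture and the posterior are
\begin{equation}\label{xi}
  \xi(\om):=\sum_q2^{-l(q)}\nu_q(\om),\qquad
  w(q|\om):=2^{-l(q)}\nu_q(\om)/\xi(\om).
\end{equation}
All proofs remain valid if the sum is restricted to programs which never
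yield $\bot$. Unless stated otherwise, $c,c_1,c_2,\ldots$ are constants
depending only on $U$, $X$ and $z$. We write $\log$ for $\log_2$.

\paragraph{The horizon:}
Let $h_k$ be real numbers with $2\leq h_k\leq h_{k+1}\leq h_k+1$. They
define damping weights by
\[
  \Gamma_1:=1,\qquad\gamma_k:=\Gamma_k/h_k,\qquad
  \Gamma_{k+1}:=\Gamma_k-\gamma_k .
\]
The $\gamma_k$ decrease. Since $\sum1/h_k$ diverges, we have
$\Gamma_k=\sum_{i\geq k}\gamma_i$, so $h_k$ is the effective horizon in
cycle $k$. Constant $h_k$ is exponential damping. If $L\leq h_k/2$, then
\begin{equation}\label{flat}
  \gamma_i\geq\gamma_k/4\quad\text{for}\quad k\leq i<k+L,
\end{equation}
because $\Gamma_i/\Gamma_k\geq(1-1/h_k)^L\geq1/2$ and $h_i\leq2h_k$.

\paragraph{Definition of the \FM\ model:}
For a history $\om$ of length $k-1$, let $W^p_\nu(\om)$ be the expectation
of $\sum_{i\geq k}\gamma_iz_i$ when $p$ continues from $\om$ in the task
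$\nu$. We abbreviate the subscript $\nu_q$ to $q$ and put
$W^p_\xi(\om):=\sum_qw(q|\om)W^p_q(\om)$. With infinitely many actions a
minimizer need not exist. We therefore let \FM\ be \emph{any} policy $p^*$
such that
\begin{equation}\label{opt}
  W^{p^*}_\xi(\om)\;\leq\;\inf_pW^p_\xi(\om)+\gamma_k/4
  \quad\text{whenever }\xi(\om)>0 .
\end{equation}
Such policies exist: in each cycle $i$, choose an action which comes
within $2^{-i}\gamma_i/4$ of the infimum in the Bellman equation.

This is the model of \cite{Hut00} with three adjustments. Function values
may be random, the weights of the cycles are the $\gamma_k$, and
non-termination counts as an outcome instead of a loss of probability.

\paragraph{Convergence of $\xi$ to $\mu$:}
Let $p^*$ act in a computable task $\mu$, and let $\om_{<k}$ be the history
before cycle $k$. Let $D_i$ be the $\mu$-expected relative entropy between
$\mu(\cdot|y_i)$ and the prediction of $\xi$ in cycle $i$. As in
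\cite{Sol78,Hut00}, the chain rule and $\xi\geq2^{-K(\mu)}\mu$ give
\begin{equation}\label{kl}
  \sum_{i\geq1}D_i\;\leq\;K(\mu).
\end{equation}
If $F\in[0,1]$ depends on the first $i$ cycles and $k\leq i$, then the
chain rule and the inequalities of Pinsker and Jensen give
\begin{equation}\label{pinsker}
  \E_\mu\big|\E_\mu[F|\om_{<k}]-\E_\xi[F|\om_{<k}]\big|
  \;\leq\;\sqrt{D_k+\dots+D_i}\,.
\end{equation}
These bounds concern only the actions which the agent takes.

\paragraph{Learnable problems:}
A \emph{problem} $P=(Y_0,C,v)$ consists of a finite set $Y_0$ of actions,
a finite class $C$ of tasks on $Y_0$, and a rational target cost
$v(\rho)\in[0,1]$ for each $\rho\in C$. The members of $C$ are given as
tables of finitely supported rational distributions on $X$. So $P$ is a
finite object, which may be very large while $K(P)$ is small.

$P$ is \emph{learnable in $n$ trials}, $n\geq1$, if there is a randomized
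procedure which makes $n$ adaptive trials in $Y_0$ and then names an
action $\hat y\in Y_0$, such that
\[
  \E\,\bar z_\rho(\hat y)\;\leq\;v(\rho)\quad\text{in every task }\rho\in C.
\]
The procedure may depend on $P$ in any way. It pays nothing for its
trials, and there is no limit on its size or computation time. A task
$\mu$ \emph{belongs to} $P$ if its restriction to $Y_0$ is in $C$. We then
write $v(\mu)$ for the target of this restriction.

\section{Inventiveness of the \FM\ Model}\label{secInv}

\paragraph{Probes:}
In a repeated task an experiment does no lasting harm, since the agent can
disregard it and resume its plan. A \emph{probe of price $B$} is a
deterministic procedure for making trials whose total undamped cost is at
most $B$ on every run. It may stop, or it may run forever.

\paragraph{Probe lemma:}
{\it Let $Q^*$ be a set of programs. Suppose that a probe of price $B$ runs
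forever with probability at least $\theta>0$ in each task $\nu_q$ with
$q\in Q^*$. Then every history $\om$ of length $k-1$ with $\xi(\om)>0$
satisfies}
\begin{equation}\label{probe}
  \sum_{q\in Q^*}w(q|\om)\,W^{p^*}_q(\om)\;\leq\;(B+1)\gamma_k/\theta .
\end{equation}
To prove this, let $p$ start the probe at $\om$. If the probe stops, $p$
deletes its trials from the record and follows $p^*$ from $\om$. In any
fixed task this continuation has the same distribution as the run of $p^*$
from $\om$. Its costs arrive later, so their weights are not larger. Hence
for every $q$
\[
  W^p_q(\om)\;\leq\;B\gamma_k+
  \Pr\nolimits_q(\text{the probe stops})\cdot W^{p^*}_q(\om).
\]
Averaging over the posterior gives
\[
  W^p_\xi(\om)\;\leq\;B\gamma_k+W^{p^*}_\xi(\om)
  -\theta\sum_{q\in Q^*}w(q|\om)W^{p^*}_q(\om),
\]
and (\ref{opt}) yields (\ref{probe}). Of the weights $\gamma_k$ we used
only that they are non-increasing and summable.\qed

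\paragraph{Locators and windows:}
A \emph{locator} $G$ is a Turing machine which receives the code $U(q)$ and
may print an action $G(q)$. A \emph{window} is a block of consecutive
cycles. Fix an integer $m\geq1$, and let $y$ have been tried fewer than $m$
times before the window. If $y$ has never been tried, we say that the
window makes \emph{progress} at $y$ when it contains a trial of $y$.
Otherwise progress means that the total number of trials of $y$ reaches
$m$ within the window.

\paragraph{Window lemma:}
{\it Let $\om$ have length $k-1$ and $\xi(\om)>0$. Suppose that $y$ occurs
fewer than $m$ times in $\om$, never with outcome $\bot$. Let $T\geq2$,
$L\leq h_k/2$ and $k+L-1\leq T$. For the continuation of $\om$ by $p^*$, put
$Z:=0$ if the window $k,\ldots,k+L-1$ makes progress at $y$, and
$Z:=z_k+\dots+z_{k+L-1}$ otherwise. Then for every locator $G$}
\begin{equation}\label{window}
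  \sum_{q:\,G(q)=y}w(q|\om)\,\E_q[Z|\om]
  \;\leq\;c_1\,2^{K(G,m)}\,m^2\,T^\kappa\log^2T .
\end{equation}
The right-hand side depends neither on $L$ nor on $\xi(\om)$. The proof
takes up the rest of this section. Call the left-hand side $S$, and let
$Q_y$ be the set of programs with $G(q)=y$ and $w(q|\om)>0$. By
(\ref{flat}), every task $\nu$ satisfies
\begin{equation}\label{WZ}
  W^{p^*}_\nu(\om)\;\geq\;\tfrac14\gamma_k\,\E_\nu[Z|\om].
\end{equation}

\paragraph{The first trial:}
Suppose that $y$ does not occur in $\om$. For $q\in Q_y$ let $q'$ describe
the task which gives $x^0$ at the action $G(q)$ and agrees with $\nu_q$
elsewhere. We obtain $q'$ by putting a fixed string in front of $q$, so
$2^{-l(q')}=\delta\,2^{-l(q)}$ with $1/\delta\leq c\,2^{K(G,m)}$. The two
tasks have the same likelihood on histories without $y$, and $Z$ vanishes
on all others. Hence $\sum_{q\in Q_y}w(q'|\om)\E_{q'}[Z|\om]=\delta S$.

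The probe which repeats $y$ until a positive cost occurs has price $1$. It
runs forever under every $q'$. So (\ref{probe}) and (\ref{WZ}) give
$S\leq8/\delta$, which proves (\ref{window}) in this case.

\paragraph{Planting a needle and a hint:}
Now let $y$ occur in $\om$. The hope that $y$ itself is perfect may
already be refuted, and the agent needs another reason to repeat it.

Every $q\in Q_y$ prints a distribution at $y$, because $y$ has not yielded
$\bot$. Let $b$ be the least multiple of $3$ with $2^b\geq2T$, and put
$\lambda:=1/(2m)$. For $q\in Q_y$ and an action $\sigma<2^b$ with
$\sigma\neq y$, define a task as follows.
\begin{itemize}\itemsep=0ex
\item The action $\sigma$, the \emph{needle}, always gives $x^0$.
\item The action $G(q)=y$ has the distribution
  $(1-\lambda)\nu_q(\cdot|y)+\lambda\chi$. The \emph{hint} $\chi$ is
  specified below and is computable from $\nu_q(\cdot|y)$, $\sigma$, $m$ and
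  $b$.
\item All other actions behave as in $\nu_q$.
\end{itemize}
A program $q^\sigma$ for this task consists of a fixed prefix, a shortest
description of $(G,m,b)$, the $b$ bits of $\sigma$, and $q$. Different pairs
$(q,\sigma)$ give different programs, and
\[
  2^{-l(q^\sigma)}=\delta\,2^{-b}\,2^{-l(q)}
  \quad\text{with}\quad1/\delta\leq c\,2^{K(G,m)}b^2 .
\]
Let $\om'$ be a continuation of $\om$ by $p^*$ through the window, without
progress. Then $\om\om'$ contains at most $T$ actions, and it contains $y$
at least once and fewer than $m$ times. At least half of the $\sigma<2^b$ do
not occur in it. For each of these
\[
  \nu_{q^\sigma}(\om\om')\;\geq\;(1-\lambda)^m\nu_q(\om\om')
  \;\geq\;\tfrac12\nu_q(\om\om').
\]
We multiply by $2^{-l(q^\sigma)}Z/\xi(\om)$ and sum over $\sigma$, $q$ and
$\om'$. This gives
\[
  \sum_{q,\sigma}w(q^\sigma|\om)\,\E_{q^\sigma}[Z|\om]\;\geq\;\delta S/4 .
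\]
Suppose that one probe of price $B$ runs forever with probability at least
$\theta$ under every $q^\sigma$. Then (\ref{probe}) and (\ref{WZ}) imply
\begin{equation}\label{SB}
  S\;\leq\;16(B+1)/(\theta\delta).
\end{equation}
It remains to choose the hint and the probe.

\paragraph{The hint for infinite $X$:}
Enumerate $X$ computably and without repetition, and let $\chi$ be the point
mass on outcome number $\sigma$. The probe tries $y$ once. If it sees
outcome number $\sigma'$, it repeats the action $\sigma'$ until a positive
cost occurs, and then stops. On $\bot$ it stops at once. Here $B=2$ and
$\theta=\lambda$, so (\ref{SB}) gives (\ref{window}) with $\kappa=0$.

\paragraph{The hint for finite $X$:}
An outcome is now too short to hold an address. We write part of the
address into the low digits of a probability. Let $M:=2^{b/3}$, fix an
outcome $x^1\neq x^0$, and let $u$ be the fractional part of
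\[
  \sigma/M-(1-\lambda)\nu_q(x^0|y)/\lambda .
\]
The hint gives probability $u$ to $x^0$ and $1-u$ to $x^1$. Then
$M\nu_{q^\sigma}(x^0|y)/\lambda$ is an integer congruent to $\sigma$ modulo
$M$, whatever $q$ is.

The probe tries $y$ exactly $8m^2M^2$ times, multiplies the relative
frequency of $x^0$ by $M/\lambda$, and rounds to the nearest integer. Before
rounding, this estimate has variance at most $1/8$. By Chebyshev's
inequality the probe finds $\sigma\bmod M$ with probability at least $1/2$.
It then goes through the $M^2$ actions below $2^b$ with the residue found,
repeats each until a positive cost occurs, and finally stops. If the
residue is right, it never gets past $\sigma$. Thus $B=9m^2M^2$ and
$\theta=1/2$ are admissible. Since $M^2\leq(16T)^{2/3}$, (\ref{SB}) gives
(\ref{window}) with $\kappa=2/3$.\qed

\section{Imitation of an Arbitrary Learner}\label{secRoute}

\paragraph{Accurate programs:}
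The window lemma is useful when most of the posterior locates the same
action. The trials of a given learner, however, depend on its coins and on
the noise. We replace them by a fixed sequence of actions, each of which can
be located from approximate knowledge of the earlier ones.

Let $P=(Y_0,C,v)$ be learnable in $n$ trials, and let $\mu$ be a computable
task belonging to $P$. Let $d\geq\max\{1,K(\mu),\log|C|\}$ and
$1/\eps\geq2$ be integers. We set
\begin{equation}\label{par}
  s:=nd/\eps,\qquad J:=8s,\qquad\eta:=\eps/(nJ),\qquad
  m:=6s/\eta^2\leq384s^5 .
\end{equation}
For $y\in Y_0$ let $\Phi_y$ consist of the cost function $z$ and the
indicators of the sets $\{x:\rho(x|y)>\rho'(x|y)\}$, for all
$\rho\neq\rho'$ in $C$. Then $|\Phi_y|\leq4^d$. Put
\[
  \|\nu-\nu'\|_y\;:=\;\max_{\varphi\in\Phi_y}
  \Big|\sum_x\varphi(x)\big(\nu(x|y)-\nu'(x|y)\big)\Big| .
\]
This is a pseudometric. Between members of $C$ it equals the total variation
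distance at $y$. A program $q$ is \emph{accurate at $y$} if it prints a
distribution at $y$ and $\|\nu_q-\mu\|_y\leq\eta$.

\paragraph{Route lemma:}
{\it There are actions $a_1,\ldots,a_{n+1}\in Y_0$ and locators
$G_1,\ldots,G_{n+1}$ such that
\begin{itemize}\itemsep=0ex
\item[(i)] $\bar z_\mu(a_{n+1})\leq v(\mu)+2\eps$,
\item[(ii)] $G_j(q)=a_j$ for every $q$ which is accurate at
  $a_1,\ldots,a_{j-1}$,
\item[(iii)] $2^{K(G_j,m)}\leq c_2\,2^{K(P)}s^6$.
\end{itemize}}
\noindent
The actions depend on $\mu$, but by (iii) the locators contain little
information beyond $P$. The proof occupies the next three paragraphs.

\paragraph{Routes:}
Let $X_0$ be the finite set of outcomes which occur in the tables of $C$. A
deterministic learner is a decision tree of depth $n$, labelled by $Y_0$ and
branching over $X_0$. A randomized learner is a distribution on the finitely
many such trees. A \emph{route} consists of one tree and, for each
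$j\leq n$, a radius $r_j\in\{1,\ldots,J\}$, a linear order $<_j$ on $C$, and a
table $t_j:C\times Y_0\to X_0$.

A route is run on a task $\nu$ without drawing samples. In step $j\leq n$ the
tree proposes an action $a_j$. Let $\rho_j$ be the $<_j$-first element of
\begin{equation}\label{cand}
  \{\rho\in C:\|\rho-\nu\|_{a_j}\leq r_j\eta\}.
\end{equation}
The tree is given the outcome $t_j(\rho_j,a_j)$. After $n$ steps it names
$a_{n+1}$. The run breaks off if (\ref{cand}) is empty or $\nu$ yields $\bot$
at $a_j$. Neither happens for $\nu\in C$.

For the run on $\rho^*\in C$ we define the balls
$B_{j,r}:=\{\rho\in C:\|\rho-\rho^*\|_{a_j}\leq r\eta\}$, $r\geq0$. Step $j$ is
\emph{stable} if the $<_j$-first element of $B_{j,r_j+1}$ lies in
$B_{j,r_j-1}$. In that case every $\nu$ with $\|\nu-\rho^*\|_{a_j}\leq\eta$
selects the same $\rho_j$, because its set (\ref{cand}) lies between these
two balls. The route is \emph{good for $\rho^*$} if all steps are stable and
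$\bar z_{\rho^*}(a_{n+1})\leq v(\rho^*)+2\eps$.

\paragraph{Random routes:}
Draw the tree from the given learner, the radii and orders uniformly, and
each entry $t_j(\rho,y)$ from $\rho(\cdot|y)$, all independently. Fix
$\rho^*\in C$ and write $v=v(\rho^*)$. Condition on the tree and on the
components with index less than $j$. They determine $a_j$. Step $j$ is then
unstable with probability
\[
  \frac1J\sum_{r=1}^J\Big(1-\frac{|B_{j,r-1}|}{|B_{j,r+1}|}\Big)
  \;\leq\;\frac1J\sum_{r=1}^J\ln\frac{|B_{j,r+1}|}{|B_{j,r-1}|}
  \;\leq\;\frac{2\ln|C|}{J}\;\leq\;\frac{\eps}{4n}.
\]
Under the same conditioning, the outcome given to the tree is drawn from a
mixture of distributions $\rho(\cdot|a_j)$ with $\rho\in B_{j,J}$. This mixture
is within total variation $J\eta=\eps/n$ of $\rho^*(\cdot|a_j)$. So the run
can be coupled with a true run of the learner in $\rho^*$, in such a way that
they differ with probability at most $\eps$. Therefore
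$\E\,\bar z_{\rho^*}(a_{n+1})\leq v+\eps$, and Markov's inequality gives
\[
  \Pr\big(\bar z_{\rho^*}(a_{n+1})>v+2\eps\big)
  \;\leq\;\frac{v+\eps}{v+2\eps}\;\leq\;1-\frac\eps2 .
\]
Hence a random route is good for $\rho^*$ with probability at least
$\eps/2-\eps/4=\eps/4$.

\paragraph{A short list of routes:}
Draw $4d/\eps$ routes independently. The probability that some member of $C$
has no good route among them is at most $2^de^{-d}<1$. So there is a list of
$4d/\eps$ routes which contains a good one for every member. There are
finitely many lists, and goodness is decidable. The first such list can
therefore be computed from $(P,n,d,\eps)$, without knowledge of the learner.

Take a route from this list which is good for the restriction of $\mu$, and
let $a_1,\ldots,a_{n+1}$ be the actions of its run on $\mu$. This gives (i).
The locator $G_j$ carries out the first $j-1$ steps of this route on $\nu_q$
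and prints the next action. Stability and induction give (ii). The pair
$(G_j,m)$ is computable from $P$, the numbers $n$, $d$, $1/\eps$, $j$, and the
position of the route in the list. The product of these five numbers is at
most $8s^3$, and $K(i)\leq2\log i+O(1)$. This gives (iii).\qed

\paragraph{Accuracy lemma:}
An action is \emph{measured} once it has been tried $m$ times. A history is
\emph{regular} if, for each measured $a_j$, the programs which are not
accurate at $a_j$ have total posterior weight at most $\eps/(n+1)$.

{\it When $p^*$ acts in $\mu$, then with probability at least $1-\eps$ all
histories of the run are regular.}

For the proof fix $y=a_j$. A history \emph{passes the test} if $y$ is
measured, its first $m$ outcomes differ from $\bot$, and on these outcomes the
empirical mean of every $\varphi\in\Phi_y$ is within $\eta/2$ of its mean
under $\mu$. In any task the successive outcomes of $y$ may be drawn in
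advance as an independent sequence. So Hoeffding's inequality applies, with
exponent $m\eta^2/2=3s$. Under $\mu$, the probability that $y$ is measured and
the test fails is at most $2\cdot4^de^{-3s}$. Under a program which is not
accurate at $y$, the test is passed with probability at most $e^{-3s}$.

Consider the histories generated by $p^*$ which pass the test, but give
posterior weight more than $\eps/(n+1)$ to inaccurate programs. Let $\cal H$
be the set of those which have no proper prefix of the same kind. For
$\om\in\cal H$ we have
\[
  2^{-d}\mu(\om)\;\leq\;\xi(\om)\;\leq\;
  2s\sum_{q\text{ inaccurate}}2^{-l(q)}\nu_q(\om),
\]
since $(n+1)/\eps\leq2s$. As $\cal H$ is prefix free, summation shows that it
has $\mu$-probability at most $2s\,2^de^{-3s}$. With $d\leq s/2$ and $s\geq2$,
the two probabilities add up to at most
$4s\,2^se^{-3s}\leq1/(2s)\leq\eps/(n+1)$. A union bound over $j$ completes the
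proof.\qed

\section{Cost Bounds and Universal Optimality}\label{secMain}

\paragraph{Main theorem:}
{\it For every $U$, $X$ and $z$ as in Section \ref{secModel} there is a
constant $c$ with the following property. Let $P=(Y_0,C,v)$ be learnable in
$n$ trials, and let $\mu$ be a computable task belonging to $P$. Let
$d\geq\max\{1,K(\mu),\log|C|\}$, $1/\eps\geq2$ and $T\geq2$ be integers. Let
$k_0$ be the first cycle $k$, or $\infty$ if there is none, with
\begin{equation}\label{k0}
  h_k\;\geq\;c\,2^{K(P)}(nd/\eps)^{17}\,T^\kappa\log^2T .
\end{equation}
Then every \FM\ policy satisfies}
\begin{equation}\label{main}
  \E_\mu\sum_{k=1}^Tz_k\;\leq\;
  \big(v(\mu)+\eps\big)T+k_0+(n+3)h_T+2\sqrt{d\,T\,h_T}\,.
\end{equation}

We prove (\ref{main}) with $9\eps$ in place of $\eps$. Replacing $\eps$ by
$\eps/9$ afterwards only changes $c$. We use the parameters (\ref{par}) and
the actions and locators of the route lemma, and we put
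\[
  L:=\big\lceil c_3\,2^{K(P)}s^{17}T^\kappa\log^2T\big\rceil .
\]
By (iii) and (\ref{par}) we can choose $c_3\geq1$ such that the right-hand
side of (\ref{window}) is at most $\eps L$ for each $G_j$. We choose $c$ such
that (\ref{k0}) implies $h_k\geq2L$. We may assume $k_0\leq T$, and then
$L\leq h_T/2$. Let $\tau$ be the first cycle $k\geq k_0$ at whose start all of
$a_1,\ldots,a_{n+1}$ are measured, with $\tau=\infty$ if there is none.

\paragraph{The cycles before $\tau$:}
Divide the cycles $k_0,\ldots,T$ into windows of length $L$ and a remainder of
fewer than $L$ cycles. For a window starting at $k<\tau$, let $j$ be the least
index for which $a_j$ is not measured in $\om_{<k}$, and define $Z$ as in the
window lemma with $y=a_j$. For a window starting at $k\geq\tau$ put $Z:=0$.

Suppose that $k<\tau$ and that $\om_{<k}$ is regular. By (ii), the programs
with $G_j(q)=a_j$ have posterior weight at least $1-\eps$. By (\ref{window})
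they contribute at most $\eps L$ to $\E_\xi[Z|\om_{<k}]$. The other programs
contribute at most $\eps L$ too, since $Z\leq L$. Irregular histories have
probability at most $\eps$. Applying (\ref{pinsker}) to $Z/L$, we obtain for
every window
\[
  \E_\mu Z\;\leq\;3\eps L+L\sqrt{D_k+\dots+D_{k+L-1}}\,.
\]
There are at most $T/L$ windows. By (\ref{kl}) and the Cauchy--Schwarz
inequality, these bounds add up to at most $3\eps T+\sqrt{dTL}$.

The variables $Z$ omit the windows with progress. There are at most $2(n+1)$
of them, because each $a_j$ has only one first trial and becomes measured only
once. Adding these windows, the remainder, and the cycles before $k_0$, we get
\begin{equation}\label{before}
  \E_\mu\sum_{k\leq T,\;k<\tau}z_k\;\leq\;
  3\eps T+k_0+(2n+3)L+\sqrt{dTL}\,.
\end{equation}

\paragraph{The cycles from $\tau$ on:}
Let $V_k:=W^{p^*}_\mu(\om_{<k})/\Gamma_k$ and
$V^\xi_k:=W^{p^*}_\xi(\om_{<k})/\Gamma_k$. Both lie in $[0,1]$. Suppose that
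$k\geq\tau$ and that $\om_{<k}$ is regular. By (i), and since the cost function
is one of the tests, the posterior mean cost of $a_{n+1}$ is at most
$v(\mu)+2\eps+\eta+\eps$. The agent could repeat this action forever. So
(\ref{opt}), with $\eta\leq\eps$ and $1/h_k\leq\eps$, gives
$V^\xi_k\leq v(\mu)+5\eps$. Allowing for irregular histories,
\begin{equation}\label{Vxi}
  \E_\mu\sum_{k=\tau}^TV^\xi_k\;\leq\;\big(v(\mu)+6\eps\big)T .
\end{equation}
Next we pass from believed to true values. By (\ref{pinsker}) and Jensen's
inequality,
\[
  \E_\mu|V_k-V^\xi_k|
  \;\leq\;\sum_{i\geq k}\frac{\gamma_i}{\Gamma_k}\sqrt{D_k+\dots+D_i}
  \;\leq\;\Big(\sum_{i\geq k}\frac{\Gamma_i}{\Gamma_k}D_i\Big)^{1/2}.
\]
For $k\leq t:=\min\{i,T\}$ we have $\Gamma_i/\Gamma_k\leq(1-1/h_T)^{t-k}$, and
the sum of these numbers over $k$ is at most $h_T$. Hence Cauchy--Schwarz and
(\ref{kl}) give
\begin{equation}\label{Vdiff}
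  \sum_{k=1}^T\E_\mu|V_k-V^\xi_k|\;\leq\;\sqrt{d\,T\,h_T}\,.
\end{equation}
Finally we pass from values to costs. The recursion for $W^{p^*}_\mu$ can be
written as
\[
  \E_\mu[z_k|\om_{<k}]\;=\;V_k+(h_k-1)\,\E_\mu[V_k-V_{k+1}|\om_{<k}] .
\]
The event $\tau\leq k$ is determined by $\om_{<k}$, so we may sum this identity
over $\tau\leq k\leq T$ under the expectation. Since $h_k$ is non-decreasing and
$V_k\in[0,1]$, summation by parts gives
$\sum_{k=\tau}^T(h_k-1)(V_k-V_{k+1})\leq h_T$ on every run. With (\ref{Vxi}) and
(\ref{Vdiff}) it follows that
\begin{equation}\label{after}
  \E_\mu\sum_{k=\tau}^Tz_k\;\leq\;
  \big(v(\mu)+6\eps\big)T+h_T+\sqrt{d\,T\,h_T}\,.
\end{equation}
Adding (\ref{before}) and (\ref{after}) and using $L\leq h_T/2$ proves the main
theorem.\qed

\paragraph{Polynomial learning time:}
For the rest of this section let $h_k=1+k^\alpha$ with $\kappa<\alpha<1$. The
choice $\alpha=3/4$ serves every alphabet. The agent then depends on none of
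$P$, $\mu$, $n$, $\eps$ and $T$.

{\it There is an exponent $e$, depending only on $\alpha$ and $\kappa$, such
that under the assumptions of the main theorem}
\begin{equation}\label{poly}
  \E_\mu\,\frac1T\sum_{k=1}^Tz_k\;\leq\;v(\mu)+2\eps
  \qquad\text{for all}\quad T\geq\big(c\,2^{K(P)}nd/\eps\big)^e .
\end{equation}
Indeed, $k_0-1$ is at most the right-hand side of (\ref{k0}) to the power
$1/\alpha$, and $h_T\leq2T^\alpha$. After division by $T$, each of the last three
terms in (\ref{main}) is therefore bounded by a fixed power of
$c\,2^{K(P)}nd/\eps$ times a fixed negative power of $T$.\qed

\paragraph{Completeness and invariance:}
Let $C_1,C_2,\ldots$ be a computable sequence of finite classes, with $\log|C_i|$
polynomially bounded in $i$. We extend each task to all actions by treating an
action outside its table like the first action of the table.

{\it The following statements are equivalent.
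\begin{itemize}\itemsep=0ex
\item[(a)] For all $i$ and $\eps$ some randomized learner makes
  ${\rm poly}(i,1/\eps)$ trials and then, in every task of $C_i$, names an action
  whose expected cost is within $\eps$ of the minimum.
\item[(b)] In every task of $C_i$, the expected average cost of \FM\ over the
  first $T$ cycles is within $\eps$ of the minimum for all
  $T\geq{\rm poly}(i,1/\eps)$.
\end{itemize}
In particular, (b) does not depend on the reference machine.}

Assume (a), and take the targets
$v(\rho):=\min\{1,\eps+\min_y\bar z_\rho(y)\}$. The problem is computable from $i$
and $\eps$, so $2^{K(P)}=O(i^2/\eps^2)$. Moreover
$K(\mu)\leq K(P)+\log|C_i|+O(1)$. Now (\ref{poly}) gives (b) with $3\eps$ in place
of $\eps$. Conversely, a learner can follow \FM\ for $T$ cycles, replacing outside
actions by the first action, and name one of its $T$ trials uniformly at
random.\qed

Thus any polynomial sample bound for such a family, by whatever algorithm,
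implies one for \FM. Many bounds of this type for structured bandits and episodic
reinforcement learning are collected in \cite{FKQR21}. Real parameters can be
handled by rounding. If two tasks are within total variation $\eps/T$ at every
action, the distributions of their first $T$ cycles are within $\eps$, and so are
their expected average costs.

\paragraph{Comparison with programs:}
Universal optimality in \cite{Hut00} is a comparison with programs, and no class
is mentioned. We obtain such a statement for tasks with a computable time bound.
Fix any total computable function $t$.

{\it Let $\mu=\nu_q$ with $l(q)\leq d$, where $\nu_q(\cdot|y)$ is obtained from $q$
within $t(d+l(y))$ steps for every $y$. Let $A$ be a probabilistic program which,
given $n$ and acting in $\mu$, halts within $t(n)$ steps, makes at most $n$ trials,
and names an action of expected cost $v$. Let all its actions have length at most
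$n$. Then the expected average cost of \FM\ in $\mu$ is at most $v+2\eps$ from
${\rm poly}(2^{K(A)},n,d,1/\eps)$ cycles on. The polynomial does not depend on $A$
or $\mu$.}

To see this, let $Y_0$ be the set of strings of length at most $n$. Let $C$ consist
of the tables of all programs of length at most $d$ which print distributions on
all of $Y_0$ within the time bound. Then $|C|\leq2^d$. Let $v(\rho)$ be the expected
cost of the action which $A$ names in $\rho$, where $A$ is stopped and made to name
$0$ if it exceeds one of its limits. This problem is learnable in $n$ trials and is
computable from $(A,n,d)$. So (\ref{poly}) applies with
$2^{K(P)}=O(2^{K(A)}n^2d^2)$.\qed

\section{The Roles of Prior and Horizon}\label{secNec}

\paragraph{Dominance is not enough:}
The prediction bound (\ref{kl}) holds, up to an additive constant, for every prior
which dominates the universal one. The main theorem does not. Let the outcomes be
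pairs of a cost in $\{0,\frac12,1\}$ and a binary string, called the label.

{\it There is a prior $w'(q)\geq\frac122^{-l(q)}$, and a computable sequence of classes
$C_i$ of size $2^i$, each learnable in one trial with target $0$, with the following
property. For each policy satisfying (\ref{opt}) for $w'$ there is a constant $c'$
such that, for all large $i$ and in some task of $C_i$, the policy pays at least
$\frac12$ in every cycle $k$ with $h_k\leq2^i/(c'i^2)$.}

For a non-empty string $u$, let the deterministic task $g_u$ always return the label
$u$, with cost $\frac12$ at the action $0$ and cost $1$ elsewhere. Let $f_u$ be the same,
except that the action $u$ costs $0$. The class $C_i$ consists of the $f_u$ with
$l(u)=i$, tabulated on the actions of length at most $i$. Choose $u_i$ of length $i$
with $K(u_i)\geq i$. The prior $w'$ is half the universal prior, plus the weight
$1/(2i(i+1))$ on one program for each $g_{u_i}$.

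Let $y_1$ be the first action of the policy, let $i>l(y_1)$, and let $f_{u_i}$ be the true
task. By the coding theorem \cite{LV08}, the universal prior gives probability
$O(2^{-K(u)})$ to the label $u$ at the fixed action $y_1$. So after the first cycle
$g_{u_i}$ has posterior weight at least $1-\beta$, with $\beta=O(i^22^{-i})$. This weight
cannot fall while the outcomes agree with $g_{u_i}$. In such a cycle $k$, any action other
than $0$ leads to an expected damped cost of at least $(1-\beta)(\Gamma_k+\gamma_k)/2$.
Repeating $0$ forever leads to at most $(1-\beta)\Gamma_k/2+\beta\Gamma_k$. If
$\beta h_k\leq1/8$, then $\beta\leq1/16$, and the difference is at least
$\frac{11}{32}\gamma_k>\gamma_k/4$. So the policy takes the action $0$, and the outcome again
agrees with $g_{u_i}$.\qed

For $h_k=1+k^\alpha$ this is an exponential learning time. The prior $w'$ fails because it
favours $g_{u_i}$ without favouring the simple modifications of $g_{u_i}$.

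\paragraph{The choice of the horizon:}
Two choices discussed in \cite{Hut00} are a known lifetime $T$ without damping, and power
damping, whose horizon is proportional to $k$. Both have non-increasing weights with
\begin{equation}\label{long}
  \gamma_T\;\geq\;\beta\gamma_{\lceil T/2\rceil}\;>\;0
\end{equation}
for a constant $\beta>0$. Such horizons make the agent explore too much. Suppose that $X$
has outcomes of costs $0$, $\frac12$ and $1$. Let $g$ be a computable deterministic task with
cost $\frac12$ at the action $0$ and cost $1$ elsewhere.

{\it For every $U$, non-increasing summable weights with (\ref{long}) make the average cost
of \FM\ in $g$ over $T$ cycles at least $\frac12+\Omega(1/\log^2T)$.}

Let $\sigma$ be a string of length $b\geq1$ which is not tried in the first $T$ cycles. Let
$g^\sigma$ be $g$ with cost $0$ at $\sigma$. Its prior weight is at least $1/(c\,2^bb^2)$, and so
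is its posterior weight in cycle $k=\lceil T/2\rceil$. Up to cycle $T$ the agent acts in
$g^\sigma$ as it does in $g$, so $W^{p^*}_{g^\sigma}(\om_{<k})\geq\beta T\gamma_k/4$. We apply
(\ref{probe}) to the probe which repeats $\sigma$ until a positive cost occurs, and get
$\beta T\leq8c\,2^bb^2$. Hence all strings of length $b$ are tried if $2^bb^2<\beta T/(8c)$. These
are $\Omega(T/\log^2T)$ trials of cost $1$.\qed

So even in this trivial task the time needed for accuracy $\eps$ is not polynomial in $1/\eps$.
The condition $\alpha<1$ cannot be relaxed to a linear horizon.

\paragraph{The parameters of the bound:}
No deterministic agent can dispense with $2^{K(P)}$ or with $d$. Suppose that $X$ has an outcome
of cost $1$, let $T$ be a power of two, and give the agent this outcome $T$ times. At least $T$ of
the first $2T$ actions remain untried.

First assign cost $0$ to one of these actions. This task alone forms a problem with $v=0$, $n=1$
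and $K(P),d=O(\log T)$. Alternatively, assign cost $0$ to $T$ of them. This task belongs to the
class of all tasks in which exactly half of the first $2T$ actions cost $0$ and the others cost
$1$. A random guess reaches $v=\frac12$ there, and $K(P)=O(\log\log T)$, $d=O(T)$. In both cases
the agent pays $T$. The first example excludes a learning time polynomial in $K(P)$, $n$, $d$ and
$1/\eps$. The second excludes one polynomial in $2^{K(P)}$, $n$, $\log d$ and $1/\eps$.

\section{Outlook \& Discussion}\label{secOut}

\paragraph{Limitations:}
\begin{itemize}\itemsep=0ex
\item The theorem concerns the prior (\ref{xi}), under which episodes are independent. It does
  not hold for AI$\xi$ with an arbitrary reference machine, even if the true environment is a
  bandit \cite{LH15}. The probe lemma fails there, since a hypothesis may punish an experiment
  forever.
\item We count cycles and ignore computation. Nothing here makes \FM\ computable.
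\item The exponent $17$ has not been optimized, and the polynomials are far too large for
  practical use. The bounds are in expectation.
\end{itemize}

\paragraph{Open questions:}
\begin{itemize}\itemsep=0ex
\item For finite $X$, the threshold $2/3$ balances the cost of reading the hint against the cost
  of the remaining search. We do not know whether shorter horizons suffice.
\item The variant of \FM\ in which only the last output counts has increasing weights. The probe
  lemma does not apply to it.
\item Our prior treats the strategy for an episode as one action. A prior which knows the order
  of moves within an episode would admit fewer modifications, and would need a different window
  lemma.
\item The proof uses only dominance and the weights of the planted programs. It would be of
  interest to find small priors, for instance training distributions for meta-learning, which
  have these two properties.
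\end{itemize}

\section{Conclusions}\label{secCon}

In repeated tasks, Bayes-optimal planning with a universal prior needs no separate exploration
rule. With a horizon of about $k^\alpha$, $\kappa<\alpha<1$, the \FM\ model learns in polynomially
many cycles every computable family of at most exponentially large classes which any method learns
in polynomially many trials. This holds in each single task and for every reference machine. The
reason is that a universal prior keeps weight on the simple modifications of whatever it currently
believes, and some of these modifications make the right experiment worth its price. Dominance alone
does not have this effect, and a linear horizon lets the search for such modifications go on too
long.

\addcontentsline{toc}{section}{Literature}
\renewcommand{\refname}{Literature}
\end{document}
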